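# A SHORT PROOF OF THE DUBOVITSKII–MILYUTIN LOCAL MAXIMUM PRINCIPLE FOR FIXED-ENDPOINT PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the 1969 maximum principle of Dubovitskii and Milyutin for a weak minimum under its original hypotheses. These are smooth cost and dynamics, fixed endpoints, equality constraints of full rank in the control, a nondegenerate trajectory, and constraint sets with solid convex tangent cones and a closed graph of normals. The inequality constraints need not be regular. We use only variations that are continuous on the closure in measure of the graph of the trajectory. One separation in a space of continuous functions and one Lebesgue decomposition then give all the multipliers, including the measure on the phase points. We also prove that the principle is equivalent to stationarity, and recover the sequential description of its measure term.

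We consider the problem of minimizing

$$J(w)=\int_0^1F(w(t),t)\,dt,\qquad w=(x,u)\in\mathbb R^n\times\mathbb R^l,$$

subject to

$$\dot x=f(w,t),\quad x(0)=x_0,\quad x(1)=x_1,\quad g(w)=0,\quad w\in\overline Q_i\quad(i=1,\dots,I).\tag{1}$$

A *trajectory* is an element of $W=W^{1,\infty}\times L^\infty$ satisfying (1), with the pointwise constraints holding almost everywhere. A *weak minimum* is a local minimum with respect to $\|w\|_\infty$.

Dubovitskii and Milyutin [1] obtained necessary conditions for such a minimum. Their route goes through an approximate separation theorem, a splitting lemma for bounded sequences in $L^1$, and a description of the resulting limit measures. Part I proves the final form of their conditions without any of these steps. Part II derives their description of the limit measures separately.

**Assumptions.** The following hold throughout.

A) $F$ and $f$ are measurable in $t$ and differentiable in $w$. On bounded sets, $F,f,F_w,f_w$ are bounded, and $F_w,f_w$ are uniformly continuous in $w$, uniformly in $t$.

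B) $g:\mathbb R^{n+l}\to\mathbb R^k$ is of class $C^1$, and $g_u$ has rank $k$ wherever $g=0$. On that set, $D=g_u^{T}(g_ug_u^{T})^{-1}$ is a continuous right inverse of $g_u$.

C) Each $Q_i$ is open. Every $w\in\partial Q_i$ has a nonempty open convex tangent cone $\Omega_i(w)$. This means that, for all small $\varepsilon>0$, the point $w+\varepsilon h$ lies in $\overline Q_i$ if $h\in\Omega_i(w)$, and outside $\overline Q_i$ if $h\notin\overline{\Omega_i(w)}$. The sets of unit exterior normals

$$N_i(w)=\{e:\ |e|=1,\ eh\le0\text{ for all }h\in\Omega_i(w)\}$$

have a closed graph over $\partial Q_i$.

Normals and multipliers are row vectors. A row $r\in\mathbb R^{n+l}$ is split as $(r_x,r_u)$. For $w\in Q_i$ put $\Omega_i(w)=\mathbb R^{n+l}$ and $N_i(w)=\emptyset$. Write $\operatorname{con}A$ for the convex cone generated by $A$, with $\operatorname{con}\emptyset=\{0\}$. For $w\in\overline Q_i$, the definition and finite-dimensional separation give

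$$\operatorname{con}N_i(w)=\{r:\ rh\le0\ \ \forall h\in\Omega_i(w)\},\qquad \Omega_i(w)=\{h:\ eh<0\ \ \forall e\in N_i(w)\}.\tag{2}$$

Let $N_{i\delta}(w)$ be the union of the $N_i(w')$ over $w'\in\partial Q_i$ with $|w'-w|\le\delta$. Then

$$w_j\to w\in\overline Q_i,\quad\delta_j\to0,\quad\operatorname{con}N_{i\delta_j}(w_j)\ni r^j\to r\quad\Longrightarrow\quad r\in\operatorname{con}N_i(w).\tag{3}$$

Indeed, fix $h\in\Omega_i(w)$. Since the graph is closed, $eh<0$ for all $e\in N_{i\delta}(w)$ when $\delta$ is small. Thus $r^jh\le0$ for large $j$, and (2) applies.

**Variations.** Fix a trajectory $w^0=(x^0,u^0)$. Derivatives written without arguments are evaluated along it, and measurable functions are taken to be Borel. Put $J'\bar w=\int_0^1F_w\bar w\,dt$. For $\bar w=(\bar x,\bar u)\in W$ consider the equation

$$\dot{\bar x}=f_x\bar x+f_u\bar u,\qquad\bar x(0)=0.\tag{4}$$

As in [1], $w^0$ is *nondegenerate* if $\bar w\mapsto(g_w\bar w,\bar x(1))$ maps the solutions of (4) onto $L^\infty\times\mathbb R^n$. It is *stationary* if no solution of (4) satisfies both

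$$\bar x(1)=0,\qquad g_w\bar w=0,\qquad J'\bar w<0\tag{5}$$

and, for some $c,\delta>0$ and almost every $t$,

$$e\bar w(t)\le-c\qquad\text{for all }i\text{ and all }e\in N_{i\delta}(w^0(t)).\tag{6}$$

This says that the cones of variations in [1] have no common element.

**Lemma.** *A nondegenerate weak minimum is stationary.*

*Proof.* We use Lyusternik's theorem [4]. If $\Phi$ is a $C^1$ map of Banach spaces, $\Phi(w^0)=0$, $\Phi'(w^0)$ is onto and $\Phi'(w^0)\bar w=0$, then $\Phi(w^0+\varepsilon\bar w_\varepsilon)=0$ for some $\bar w_\varepsilon$ tending to $\bar w$ as $\varepsilon\downarrow0$.

Suppose $\bar w$ satisfies (4)–(6), and take

$$\Phi(w)=(\dot x-f(w,t),\ g(w),\ x(0)-x_0,\ x(1)-x_1)\in L^\infty\times L^\infty\times\mathbb R^{2n}.$$

Its derivative at $w^0$ is onto: solving a linear differential equation attains the first and third components, and nondegeneracy corrects the other two. So the theorem applies. Let $\varepsilon$ be so small that $\varepsilon\|\bar w_\varepsilon\|_\infty\le\delta$ and $\|\bar w_\varepsilon-\bar w\|_\infty<c$.

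Fix $i$, and fix $t$ outside a null set. Let $s$ be the largest number in $[0,\varepsilon]$ for which $w'=w^0(t)+s\bar w_\varepsilon(t)$ lies in $\overline Q_i$. By (6) and (2), $\bar w_\varepsilon(t)\in\Omega_i(w')$. If $s<\varepsilon$, we could therefore increase $s$; so $s=\varepsilon$. Thus $w^0+\varepsilon\bar w_\varepsilon$ is a trajectory. Its cost is $J(w^0)+\varepsilon J'\bar w+o(\varepsilon)$, which contradicts minimality. ∎

**I.** Put $\gamma(t)=(t,w^0(t))$. Let $\pi$ be the image of Lebesgue measure on $[0,1]$ under $\gamma$, and let

$$\Gamma=\operatorname{supp}\pi .$$

This compact set is the closure in measure of the graph of $w^0$. It contains $\gamma(t)$ for almost every $t$. Every $z=(t,w)\in\Gamma$ satisfies $x=x^0(t)$, $g(w)=0$ and $w\in\overline Q_i$.

For rows $r=(r_1,\dots,r_I)$ and $m\in\mathbb R^k$ write

$$q(w,r,m)=\sum_ir_i-mg_w(w)=(q_x,q_u).$$

The set $R_0$ of *phase points* consists of all $(t,w,\tilde r,\beta)$ such that

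$$(t,w)\in\Gamma,\qquad\tilde r_i\in\operatorname{con}N_i(w),\qquad\sum_i|\tilde r_i|=1,\qquad q_u(w,\tilde r,\beta)=0.$$

On $R_0$ we have $\beta=\sum_i\tilde r_{iu}D(w)$. Together with (3), this shows that $R_0$ is compact.

**Theorem 1** (the maximum principle of [1]). *Under A)–C), a trajectory $w^0$ is stationary if and only if there are a number $s_0\ge0$, a function $\psi$ of bounded variation, integrable functions $r_i,m$, and a finite measure $\sigma\ge0$ on $R_0$ such that:*

1) $r_i(t)\in\operatorname{con}N_i(w^0(t))$ *almost everywhere;*

2) $\psi f_u-s_0F_u+mg_u-\sum_ir_{iu}=0$ *almost everywhere;*

3) $-d\psi=\big(\psi f_x-s_0F_x+mg_x-\sum_ir_{ix}\big)dt-d\nu$;

4) *the measure $\nu$ is given, for all $\xi\in C([0,1],\mathbb R^n)$, by*

$$\int\xi\,d\nu=\int_{R_0}\Big(\sum_i\tilde r_{ix}-\beta g_x(w)\Big)\xi(t)\,d\sigma;$$

5) $s_0+\int_0^1\sum_i|r_i|\,dt+\sigma(R_0)=1$.

*In particular, such multipliers exist at every nondegenerate weak minimum.*

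Condition 3) means that, for some $p\in\mathbb R^n$,

$$\psi(t)=p+\int_t^1(\psi f_x-s_0F_x)\,d\tau-\eta([t,1]),\tag{7}$$

where $d\eta=(\sum_ir_{ix}-mg_x)\,dt+d\nu$. For any $p$, $s_0$ and finite vector measure $\eta$, the linear Volterra equation (7) has a solution of bounded variation. Multiply (7) by $\dot{\bar x}$, integrate, and apply Fubini's theorem. For every solution of (4) this gives

$$s_0J'\bar w+\int\bar x\,d\eta+\int_0^1(\psi f_u-s_0F_u)\bar u\,dt=p\bar x(1).\tag{8}$$

*Proof of necessity.* Let $w^0$ be stationary.

*Step 1: separation.* For $v\in C(\Gamma,\mathbb R^l)$, let $\bar w_v=(\bar x_v,v\circ\gamma)$ be the solution of (4) with control $v(\gamma(t))$. Then $\bar w_v=h_v\circ\gamma$, where

$$h_v(t,w)=(\bar x_v(t),v(t,w))$$

is continuous on $\Gamma$. Put

$$(Gv)(t,w)=g_w(w)h_v(t,w),\qquad V_0=\{v:\ Gv=0,\ \bar x_v(1)=0\}.$$

Let $K$ be the disjoint union of a point $*$ and the compact sets

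$$K_i=\{(z,e):\ z=(t,w)\in\Gamma,\ e\in N_i(w)\}.$$

Define $Av\in C(K)$ to be $J'\bar w_v$ at $*$ and $eh_v(z)$ at $(z,e)\in K_i$.

If $Av<0$ everywhere, then $\bar w_v$ satisfies (6). Otherwise, for some $i$, there would be $\delta_j\to0$, $z_j=(t_j,w_j)\in\Gamma$ and $e_j\in N_{i\delta_j}(w_j)$ with $e_jh_v(z_j)>-\delta_j$. By (3), a limit point of $(z_j,e_j)$ would be a point of $K_i$ at which $Av\ge0$.

By stationarity, the subspace $AV_0$ therefore misses the open cone of strictly negative functions in $C(K)$. The Hahn–Banach and Riesz theorems give a probability measure on $K$ that annihilates $AV_0$. Denote its mass at $*$ by $s_0$ and its restriction to $K_i$ by $\lambda_i$. Thus the bounded functional

$$\Lambda(v)=s_0J'\bar w_v+\sum_i\int_{K_i}eh_v(z)\,d\lambda_i$$

vanishes on $V_0$. By linear algebra, $\Lambda(v)=p\bar x_v(1)$ on $\ker G$ for some $p\in\mathbb R^n$.

The operator $G$ has a bounded linear right inverse $S$. Given $\varphi\in C(\Gamma,\mathbb R^k)$, solve $\dot\zeta=f_x\zeta+f_uD(\varphi\circ\gamma-g_x\zeta)$ with $\zeta(0)=0$, and set

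$$(S\varphi)(t,w)=D(w)\big(\varphi(t,w)-g_x(w)\zeta(t)\big).$$

Then $\bar x_{S\varphi}=\zeta$ and $GS\varphi=\varphi$. Since $v-SGv\in\ker G$, the difference $\Lambda(v)-p\bar x_v(1)$ is a bounded linear functional of $Gv$. Hence there is a finite vector measure $\mu$ on $\Gamma$ with

$$\Lambda(v)-\int_\Gamma Gv\,d\mu=p\bar x_v(1)\qquad\text{for all }v\in C(\Gamma,\mathbb R^l).\tag{9}$$

*Step 2: densities.* Add $|\mu|$ and the projections of all the $\lambda_i$ onto $\Gamma$. Let $\rho_s$ be the singular part of this sum with respect to $\pi$, and put

$$\rho=\pi+\rho_s,\qquad\rho_s\perp\pi.$$

Then $\mu$ and the projections are absolutely continuous with respect to $\rho$. Write $d\mu=\hat m\,d\rho$.

We use the disintegration theorem [5, Theorem 2.28] in the following form. A finite positive measure on a product of two compact Euclidean sets, whose first marginal is absolutely continuous with respect to $\rho$, can be written as $\lambda^z(de)\,\rho(dz)$ with a measurable family of finite positive measures $\lambda^z$. Apply this to $\lambda_i$. For $\rho$-almost every $z=(t,w)$, the measure $\lambda_i^z$ is concentrated on $N_i(w)$. Define the $\rho$-integrable functions

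$$\hat r_i(z)=\int e\,\lambda_i^z(de),\qquad a=\sum_i|\hat r_i|,\qquad\hat q(z)=q(w,\hat r(z),\hat m(z)).$$

For $h\in\Omega_i(w)$ we have $\hat r_i(z)h\le0$, with strict inequality if $\lambda_i^z\ne0$. Since $s_0$ and the $\lambda_i$ are not all zero, it follows that

$$\hat r_i(z)\in\operatorname{con}N_i(w)\quad\rho\text{-a.e.},\qquad s_0+\int_\Gamma a\,d\rho>0.\tag{10}$$

*Step 3: comparison of measures.* Let $\eta$ be the projection of $\hat q_x\rho$ onto the $t$-axis. Equation (9) now reads

$$s_0J'\bar w_v+\int\bar x_v\,d\eta+\int_\Gamma\hat q_uv\,d\rho=p\bar x_v(1).$$

Define $\psi$ by (7), and put $b(t)=\psi f_u-s_0F_u$. Subtracting (8), we get

$$\int_\Gamma\hat q_uv\,d\rho=\int_0^1b(t)v(\gamma(t))\,dt=\int_\Gamma b(t)v\,d\pi$$

for every continuous $v$. Hence $\hat q_u\pi+\hat q_u\rho_s=b\pi$. Because $\rho_s\perp\pi$,

$$\hat q_u=b\quad\pi\text{-a.e.},\qquad\qquad\hat q_u=0\quad\rho_s\text{-a.e.}\tag{11}$$

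Put $r_i=\hat r_i\circ\gamma$ and $m=\hat m\circ\gamma$. These functions are integrable because $\pi\le\rho$. Condition 1) follows from (10), and 2) is the first equality in (11).

Let $\sigma$ be the image of $a\rho_s$ under the map $z\mapsto(z,\hat r/a,\hat m/a)$, defined where $a>0$. By (10) and the second equality in (11), $\sigma$ is concentrated on $R_0$. On $\{a=0\}$ the same equality gives $\hat mg_u(w)=0$, so $\hat m=0$ and $\hat q=0$ there, $\rho_s$-almost everywhere.

Therefore the measure $\nu$ defined by 4) is the projection of $\hat q_x\rho_s$ onto the $t$-axis. The projection of $\hat q_x\pi$ is $(\sum_ir_{ix}-mg_x)\,dt$, so (7) is condition 3). Finally, the left side of 5) equals $s_0+\int a\,d\rho>0$. Divide all the multipliers by this number.

*Proof of sufficiency.* Suppose 1)–5) hold and $\bar w$ satisfies (4)–(6). Then (8) becomes

$$0=s_0J'\bar w+\int_0^1\sum_ir_i\bar w\,dt+\int_{R_0}q_x(w,\tilde r,\beta)\,\bar x(t)\,d\sigma.\tag{12}$$

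By 1) and (6), $r_i\bar w\le-c|r_i|$ almost everywhere.

Fix $(t,w,\tilde r,\beta)\in R_0$. Since $(t,w)\in\operatorname{supp}\pi$, there are times $t_j$, outside any prescribed null set, with $\gamma(t_j)\to(t,w)$. Choose them so that (6), $g_w\bar w=0$ and $|\bar w|\le\|\bar w\|_\infty$ hold at each $t_j$. Along a subsequence, $\bar w(t_j)\to h=(\bar x(t),u_*)$. In the limit, $g_w(w)h=0$ and $eh\le-c$ for all $e\in N_i(w)$. As $q_u=0$ at a phase point,

$$q_x\bar x(t)=qh=\sum_i\tilde r_ih\le-c.$$

Now (12) and 5) give $0\le s_0J'\bar w-c(1-s_0)<0$, a contradiction.

The last assertion of the theorem follows from the Lemma. ∎

**II.** In [1] the measure $\nu$ first arises as a limit of approximate multipliers, and Theorem 2 there converts that description into 4). We have not needed the conversion, but it too has a short proof.

**Theorem 2.** *Under B) and C), let $w^0$ be a trajectory, $\nu$ a finite $\mathbb R^n$-valued measure on $[0,1]$, and $M\ge0$. The following are equivalent.*

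a) *$\nu$ has the form 4) for a measure $\sigma\ge0$ on $R_0$ of mass $M$.*

b) *There are $\delta_j\to0$ and integrable functions $m^j$ and $r_i^j$, with $r_i^j(t)\in\operatorname{con}N_{i\delta_j}(w^0(t))$ almost everywhere, such that, for $q^j=q(w^0,r^j,m^j)$,*

$$\int_0^1\sum_i|r_i^j|\,dt\to M,\qquad\int_0^1|q_u^j|\,dt\to0,\qquad q_x^j\,dt\to d\nu\ \text{ weakly}^*.$$

*In b) the first integral can be made equal to $M$ for every $j$.*

*Proof.* b) ⇒ a). We have $\sum_ir_{iu}^jD-m^j=q_u^jD\to0$ in $L^1$. So we may replace $m^j$ by $\sum_ir_{iu}^jD$ without affecting b). Put $a_j=\sum_i|r_i^j|$, and let $\sigma_j$ be the image of $a_j\,dt$ under

$$y_j(t)=\big(\gamma(t),\ r^j(t)/a_j(t),\ m^j(t)/a_j(t)\big).$$

These measures live on one compact set, so a subsequence converges weakly$^*$ to a measure $\sigma$ of mass $M$. Testing with the continuous functions $|q_u|$ and $q_x\xi(t)$ gives

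$$\int|q_u|\,d\sigma=0,\qquad\int q_x\xi\,d\sigma=\int\xi\,d\nu.$$

Every neighbourhood of a point of $\operatorname{supp}\sigma$ has positive $\sigma_j$-measure for large $j$ in the subsequence. Such a point is therefore a limit of points $y_j(t_j)$ at which the inclusions in b) hold. By (3) it satisfies $\tilde r_i\in\operatorname{con}N_i(w)$. Hence $\operatorname{supp}\sigma\subset R_0$.

a) ⇒ b). If $M=0$, take all the functions to be zero. Otherwise, partition $R_0$ into finitely many nonempty Borel sets $B_\alpha$ of diameter at most $\delta_j=1/j$. Choose $(z_\alpha,\tilde r^\alpha,\beta^\alpha)\in B_\alpha$.

Each set $\{t:|\gamma(t)-z_\alpha|<\delta_j\}$ has positive measure. Since Lebesgue measure has no atoms, these sets contain pairwise disjoint subsets $T_\alpha$ of positive measure. Put

$$(r^j,m^j)=\frac{\sigma(B_\alpha)}{\operatorname{mes}T_\alpha}\,(\tilde r^\alpha,\beta^\alpha)\quad\text{on }T_\alpha,$$

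and put $(r^j,m^j)=0$ elsewhere. The inclusions in b) hold, and $\int a_j\,dt=M$.

The corresponding measure $\sigma_j$ places the mass $\sigma(B_\alpha)$ within distance $2/j$ of every point of $B_\alpha$. Thus $\sigma_j\to\sigma$ weakly$^*$. Testing with $|q_u|$ and $q_x\xi$ gives the two remaining limits. ∎

Replacing condition 4) of Theorem 1 by b), with $M$ in place of $\sigma(R_0)$, gives the sequential form of the stationarity condition in [1].

We end with three remarks on earlier work.

1. Theorems 1 and 2, the closure in measure and the phase points are due to Dubovitskii and Milyutin [1, 3]. The Lemma follows their general scheme [2]. The abstract separation theorem and the sequence lemma of [1], and its restatement of stationarity in $(L^\infty)^*$, are neither used nor reproved here.

2. The closest modern proof is that of Dmitruk and Osmolovskii [7], which builds on Milyutin's book [6]. It treats one smooth mixed inequality with an endpoint cost; see [8] for its sequel. The proof in [7] uses approximate separation, the biting lemma, the Dunford–Pettis theorem, a passage to the limit in the multipliers, and a Lebesgue-point argument for the directions of the jumps. The proof of Theorem 1 uses none of these. Its multipliers are exact from the start, and the two equalities (11) give the condition in $u$ and the concentration on phase points together. In [9, 10], finitely additive multipliers remain in the final conditions. The broader problem of [6], with general endpoint constraints and an additional control inclusion, is not considered here.

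3. Several ingredients are borrowed. Separation in a space of continuous functions is the classical treatment of pure state constraints [2]. Absolutely continuous and singular parts are already compared in Part II of [1], for functionals on $L^\infty$. The measures $\pi$ and $\sigma_j$ are instances of the constructions of Young [11] and DiPerna and Majda [12]. The step I have not found in earlier work is the restriction to variations $v(t,w^0(t))$ with $v$ continuous on $\Gamma$. It turns that comparison into the Lebesgue decomposition of an ordinary measure with respect to $\pi$.
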